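\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{Theorem}
\declaretheorem[name=Lemma,numberlike=Theorem]{Lemma}
\declaretheorem[name=Corollary,numberlike=Theorem]{Corollary}
\declaretheorem[name=Definition,numberlike=Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
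\newcommand{\one}{\mathbf{1}}

\title{High-Probability Parameter-free Regret\\ with Heavy Tails via Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and Cutkosky that parameter-free regret is achievable with high probability on unbounded domains, from subgradient estimates that have only a $p^{th}$ moment, $p\in(1,2]$. The algorithm is clipped gradient descent, restarted with twice the learning rate whenever its gradient sum leaves a fixed ball. It is a variant of the reward-doubling method of Streeter and McMahan. The analysis rests on one elementary lemma and uses no regularizer, base learner or dimension reduction. For $G$-Lipschitz losses and noise level $\sigma$, with probability at least $1-\delta$ the regret is at most $\epsilon+\tilde O(\|\bu\|(G\sqrt T+\sigma T^{1/p}))$ for all comparators $\bu$ at once. This implies the original bound and slightly improves it.
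\end{abstract}

\section{Introduction}

This paper concerns online convex optimization with heavy-tailed feedback. In each of $T$ rounds, a learner picks a point $\bw_t$ of a convex set $\cW$ and pays $\ell_t(\bw_t)$ for a convex loss $\ell_t$. It wants small \emph{regret} against every comparator $\bu\in\cW$:
\[
R_T(\bu)=\sum_{t=1}^T\bigl(\ell_t(\bw_t)-\ell_t(\bu)\bigr).
\]
With exact subgradients and a domain of diameter $D$, gradient descent has regret $O(D\sqrt T)$ \citep{zinkevich2003}. On unbounded domains, \emph{parameter-free} algorithms obtain $\epsilon+\tilde O(\|\bu\|\sqrt T)$, where $\epsilon>0$ is chosen by the user and $\|\bu\|$ is unknown \citep{streeter2012,mcmahan2014,orabona2016,cutkosky2018}. Such bounds still hold in expectation under sub-exponential noise \citep{jun2019,hoeven2019}.

\citet{zhang2022} showed that they also hold with high probability, even under heavy tails. Suppose the subgradient estimates have mean of norm at most $G$ and $p^{th}$ central moment at most $\sigma^p$. Their main result (Theorem~5) provides an algorithm for which, with probability at least $1-\delta$, all $\bu$ satisfy
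\begin{equation}\label{eq:zc}
R_T(\bu)\le\tilde O\left[\epsilon\log\frac1\delta+\|\bu\|\,T^{1/p}(\sigma+G)\log\frac T\delta\,\log\frac{\|\bu\|T}{\epsilon}\right].
\end{equation}
Their construction has several layers. Two Huber-type regularizers offset the noise, and a third regularizer offsets the clipping bias. Two parameter-free learners with second-order guarantees, coupled by a fixed-point equation, handle the regularized losses in one dimension. A further learner chooses the direction. The analysis also needs iterated-logarithm concentration bounds for martingales whose range is random.

We know of no later proof of \eqref{eq:zc} that dispenses with these regularizers. \citet{jacobsen2026} reuse the construction for unconstrained linear bandits. \citet{zhang2025} study corrupted gradients with a single mirror descent learner, but keep the Huber regularizer. Results that avoid it concern other settings. \citet{liautaud2026} assume a bounded domain, sub-exponential noise and a curvature condition. \citet{liu2025} obtains $O(D(G\sqrt T+\sigma T^{1/p}))$ in expectation on bounded domains, and points out that \eqref{eq:zc} does not reduce to a $\sqrt T$ rate when $\sigma=0$.

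We prove \eqref{eq:zc} under the same assumptions, using a different algorithm with the same inputs. The algorithm adapts \textsc{Reward-Doubling} of \citet{streeter2012}, which was designed for exact bounded gradients in one dimension and applied coordinate by coordinate. The restarts, the doubling of the learning rate and the accounting across epochs are their ideas. Our contribution is to show that this scheme, triggered by the norm of the clipped gradient sum, withstands heavy-tailed noise in any Hilbert space, and that one inequality suffices to prove it.

\textbf{Motivation: } The guarantee $R_T(0)\le\epsilon$ says that the learner risks almost nothing relative to a default action, however large its iterates become. It is natural to ask why this can hold on a single run when the true losses are never observed. The proof below gives a direct reason: the iterates are allowed to double only after the learner has, with high probability, gained enough to cover what it could lose at the new scale.

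\textbf{Contribution and Organization: } Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:challenges} describes the obstacle. Section~\ref{sec:epoch} states the one probabilistic lemma. Section~\ref{sec:heavy} gives the algorithm and the main result, Theorem~\ref{thm:main}, which implies \eqref{eq:zc} and has a $\sqrt T$ rate when $\sigma=0$. Section~\ref{sec:constrained} treats general convex domains. The appendices contain complete proofs, which invoke no regret bound or concentration theorem from the literature.

\section{Preliminaries}\label{sec:prelim}

Let $\cW$ be a nonempty convex subset of a real Hilbert space $\cH$. Until Section~\ref{sec:constrained} we take $\cW=\cH$. After seeing $\bw_t$ and the past, an adversary selects a convex loss $\ell_t$ and a distribution, from which the learner receives one sample $\bg_t$. Let $\cF_{t-1}$ contain everything determined before $\bg_t$ is drawn, so that $\bg_t$ is $\cF_t$-measurable. Write $\E_t=\E[\,\cdot\mid\cF_{t-1}]$ and $\bmu_t=\E_t\bg_t$. Following \citet{zhang2022}, we assume that almost surely
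\begin{equation}\label{eq:assume}
\bmu_t\in\partial\ell_t(\bw_t),\qquad \|\bmu_t\|\le G,\qquad \E_t\|\bg_t-\bmu_t\|^p\le\sigma^p .
\end{equation}
The learner knows $T$, $G>0$, $\sigma\ge0$, $p\in(1,2]$ and $\delta\in(0,1]$. Throughout,
\[
L=\log(3T/\delta)\ge1,\qquad B=27L .
\]
The notation $\tilde O$ suppresses logarithmic factors and is used only in discussion.

\begin{Definition}\label{def:run}
Given vectors $\bh_1,\dots,\bh_T$ and $s\in\{1,\dots,T\}$, put $\bS_{s-1}=0$ and $\bS_t=\bh_s+\dots+\bh_t$. Let $n$ be the first $t\ge s$ with $\|\bS_t\|>B$, or $n=T$ if there is none. We call $\bS_{s-1},\dots,\bS_n$ the \emph{run from $s$}.
\end{Definition}

\section{Challenges}\label{sec:challenges}

By convexity and Cauchy--Schwarz,
\begin{equation}\label{eq:split}
R_T(\bu)\le\underbrace{\sum_{t=1}^T\langle\bmu_t,\bw_t\rangle}_{\textsc{Loss}}+\|\bu\|\,\underbrace{\Bigl\|\sum_{t=1}^T\bmu_t\Bigr\|}_{\textsc{Drift}} .
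\end{equation}
For a parameter-free bound, \textsc{Loss} must be at most $\epsilon$, and it must be exponentially negative when \textsc{Drift} is large. The learner observes neither quantity. Its error in estimating \textsc{Loss} scales with the iterates, which can be exponentially large, and so does any bias caused by clipping. If the iterates come from an arbitrary parameter-free learner, nothing in its regret bound pays for these errors. This is why \citet{zhang2022} add regularizers.

We instead divide time into epochs and fix the scale of the iterates within each one. Both errors are then proportional to that scale. An epoch ends once its gradient sum is large enough to certify a true gain exceeding the errors. Only the last epoch can lose, and the earlier gains pay for it.

\section{One Epoch via Stopping}\label{sec:epoch}

Gradient descent started at the origin in round $s$ and fed the vectors $\bh_t$ plays a negative multiple of $\bS_{t-1}$. Its observed gain is therefore given by the identity
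\begin{equation}\label{eq:identity}
2\sum_{t=s}^n\langle\bh_t,\bS_{t-1}\rangle=\|\bS_n\|^2-\sum_{t=s}^n\|\bh_t\|^2 ,
\end{equation}
which is also the starting point of \citet{streeter2012}. We need a version in which $\bh_t$ on the left is replaced by the unobserved vector $\bmm_t$ that it estimates. Since $\|\bS_{t-1}\|\le B$ for $t\le n$, this replacement costs only $O(BL)$, whereas leaving the ball gains $B^2$.

\begin{restatable}[Gain of a Run]{Lemma}{runlemma}\label{lem:run}
Let $\bh_t$ be $\cF_t$-measurable and $\bmm_t$ be $\cF_{t-1}$-measurable vectors such that, almost surely for all $t$,
\[
\|\bh_t\|\le1,\qquad \E_t\|\bh_t\|^2\le L/T,\qquad \|\E_t\bh_t-\bmm_t\|\le L/T .
\]
For each fixed $s$, with probability at least $1-e^{-L}$, the run from $s$ satisfies
\[
2\sum_{t=s}^n\langle\bmm_t,\bS_{t-1}\rangle\ \ge\ \|\bS_n\|^2-\frac{B^2}{3}.
\]
\end{restatable}

The lemma controls both terms of \eqref{eq:split}. For \textsc{Loss}, it says that a run which leaves the ball gains at least $2B^2/3$, and that no run loses more than $B^2/3$. For \textsc{Drift}, we apply it to the centered noise with $\bmm_t=0$. The left side then vanishes, so the accumulated noise never leaves the ball.

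The proof, in Appendix~\ref{app:run}, is the usual exponential moment argument behind the inequality of \citet{freedman1975}. Confining a concentration argument to a ball is familiar from stochastic optimization \citep{gorbunov2020,carmon2022}. Vector concentration has been derived from the analysis of gradient descent by \citet{rakhlin2017}, and from scalar concentration by \citet{cutkosky2021}.

\section{Heavy Tails via Clipping and Restarts}\label{sec:heavy}

To meet the hypotheses of Lemma~\ref{lem:run}, we clip $\bg_t$ at a level $\tau$, as in \citet{bubeck2013} and \citet{zhang2022}, and divide by $\tau$. The lemma tolerates the resulting bias, so no correction is needed. Each epoch of Algorithm~\ref{alg:main} is one run. The learning rate is scaled so that epoch $k$ gains at least $2\cdot2^k\epsilon$ if it is completed, and loses at most $2^k\epsilon$ otherwise. After $K$ completed epochs, \textsc{Loss} is thus at most $(2-2^K)\epsilon$, while \textsc{Drift} has grown only linearly in $K$.

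\begin{algorithm}[H]
\caption{Clipped Gradient Descent with Doubling Restarts}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $G$, $\sigma$, $p$, $\delta$ and $\epsilon>0$.
\State Set $\tau=4G\sqrt{T/L}+4\sigma(T/L)^{1/p}$ and $\eta=6\epsilon/(\tau B^2)$.
\State $\bS\gets0$, $k\gets0$.
\For{$t=1$ to $T$}
  \State Play $\bw_t=-2^k\eta\,\bS$ and receive $\bg_t$.
  \State $\bS\gets\bS+\bh_t$, where $\bh_t=\bg_t/\max(\tau,\|\bg_t\|)$.
  \State If $\|\bS\|>B$, set $\bS\gets0$ and $k\gets k+1$. \Comment{a new epoch begins}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{restatable}{Theorem}{maintheorem}\label{thm:main}
Suppose $\cW=\cH$ and \eqref{eq:assume} holds. Let
\[
\rho=28L\tau=112\left(G\sqrt{TL}+\sigma T^{1/p}L^{1-1/p}\right).
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, simultaneously for all $\bu\in\cH$,
\[
R_T(\bu)\le\epsilon+\rho\|\bu\|\left(4+\log_2\left(1+\frac{\rho\|\bu\|}{\epsilon}\right)\right).
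\]
\end{restatable}

The proof is in Appendix~\ref{app:main}. Since $\rho\le112(\sigma+G)T^{1/p}\sqrt{\log(3T/\delta)}$, the theorem implies \eqref{eq:zc}. (The explicit bound behind \eqref{eq:zc} likewise has $\sigma$, $G$ and $\log(T/\delta)$ inside its last logarithm.) The regret at the origin is at most $\epsilon$, the factor $\log(T/\delta)$ has exponent at most $1/2$, and $G$ multiplies $\sqrt T$ rather than $T^{1/p}$.

The one-dimensional results of \citet{zhang2022} are special cases. Their Theorem~4 corresponds to $\cH=\R$. The bound stated in their Theorem~3 follows by also taking $p=2$ and $G=\sigma$, with no need for an almost sure bound on the estimates.

\section{Constrained-domain Extension}\label{sec:constrained}

General domains are handled by the reduction of \citet{cutkosky2018}. We weight its distance penalty by the constant $G$, which leaves the noise unchanged. Let $\cW$ be closed and convex. Run Algorithm~\ref{alg:main} with $2G$ in place of $G$, and call its outputs $\bx_t$. Play the projection $\bw_t$ of $\bx_t$ onto $\cW$. Return $\bg_t+G\bv_t$ to the algorithm, where $\bv_t=(\bx_t-\bw_t)/\|\bx_t-\bw_t\|$, or $\bv_t=0$ if $\bx_t=\bw_t$.

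\begin{restatable}{Corollary}{constrainedcor}\label{cor:constrained}
Under \eqref{eq:assume}, with probability at least $1-\delta$, the projected algorithm satisfies the bound of Theorem~\ref{thm:main} for all $\bu\in\cW$, with $2\rho$ in place of $\rho$.
\end{restatable}

Appendix~\ref{app:constrained} gives the proof, and covers domains that are not closed at an extra cost of $\epsilon$.

\textbf{Complexity Analysis: } In $\R^d$, Algorithm~\ref{alg:main} stores one vector and one counter. Each update is explicit and takes $O(d)$ time. The constrained version adds one projection per round.

\section{Conclusion}

Clipped gradient descent with doubling restarts achieves parameter-free regret with high probability under heavy tails. A bound on the gain of a stopped gradient sum accounts for the noise, the clipping bias and the uniformity over comparators. The rest of the proof is a geometric series.

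\textbf{Limitations: } We recover the guarantee of \citet{zhang2022}, but do not give a new analysis of their algorithm. Like theirs, our algorithm must know $T$, $G$, $\sigma$, $p$ and $\delta$. The logarithm of $\|\bu\|/\epsilon$ appears to the first power, as it does in \eqref{eq:zc}. Its square root suffices for exact gradients \citep{mcmahan2014}, and also in the $\sqrt T$ term of Zhang and Cutkosky's explicit bound for bounded noise. We make no claim that our logarithmic factors are optimal.

\appendix

\section{Concentration for a Stopped Gradient Sum}\label{app:run}

\runlemma*
\begin{proof}
For $s\le t\le T$, let
\[
X_t=\one\{t\le n\}\,\frac{2\langle\bh_t,\bS_{t-1}\rangle+\|\bh_t\|^2}{3B}.
\]
The numerator is $\|\bS_t\|^2-\|\bS_{t-1}\|^2$, so $3B\sum_tX_t=\|\bS_n\|^2$. The event $\{t\le n\}$ belongs to $\cF_{t-1}$, and on it $\|\bS_{t-1}\|\le B$. Hence $|X_t|\le\|\bh_t\|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
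\[
\E_te^{X_t}\le1+\E_tX_t+L/T\le\exp(\E_tX_t+L/T).
\]
By the tower rule, $\E\exp\bigl(\sum_t(X_t-\E_tX_t)\bigr)\le e^L$. Markov's inequality then gives $\sum_tX_t\le\sum_t\E_tX_t+2L$ with probability at least $1-e^{-L}$. Multiplying by $3B$ and using the hypotheses,
\begin{align*}
\|\bS_n\|^2&\le\sum_{t=s}^n\Bigl(2\langle\E_t\bh_t,\bS_{t-1}\rangle+\E_t\|\bh_t\|^2\Bigr)+6BL\\
&\le2\sum_{t=s}^n\langle\bmm_t,\bS_{t-1}\rangle+2BL+L+6BL .
\end{align*}
The last three terms total at most $9BL=B^2/3$.
\end{proof}

\section{Restarts for Heavy-tailed Gradients}\label{app:main}

\maintheorem*
\begin{proof}
\textbf{Step 1: Lemma~\ref{lem:run} applies.} Let $\bmm_t=\bmu_t/\tau$ and $\phi(x)=\min(x,x^2)$. With $x=\|\bg_t\|/\tau$, both $\|\bh_t\|^2=\min(1,x^2)$ and $\|\bh_t-\bg_t/\tau\|=\max(0,x-1)$ are at most $\phi(x)$. The function $\phi$ is increasing, and $\phi(y)\le y^q$ for all $y\ge0$ and $q\in[1,2]$. As $\|\bg_t\|\le\max(2G,2\|\bg_t-\bmu_t\|)$, the choice of $\tau$ gives
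\[
\E_t\,\phi\!\left(\frac{\|\bg_t\|}{\tau}\right)\le\left(\frac{2G}{\tau}\right)^2+\left(\frac{2\sigma}{\tau}\right)^p\le\frac{L}{4T}+\frac{L}{2T}\le\frac LT .
\]
So the pair $(\bh_t,\bmm_t)$ satisfies the hypotheses of Lemma~\ref{lem:run}. So does the pair $(\bxi_t,0)$, where $\bxi_t=(\bh_t-\E_t\bh_t)/2$, because centering does not increase the second moment.

Apply the lemma to $(\bh_t,\bmm_t)$ for every $s\in\{1,\dots,T\}$, whether or not the algorithm restarts there, and to $(\bxi_t,0)$ for $s=1$. All $T+1$ conclusions hold with probability at least $1-(T+1)e^{-L}\ge1-\delta$. This event does not depend on $\bu$, and on it the rest of the proof is deterministic.

\textbf{Step 2: \textsc{Loss}.} Number the epochs $0,\dots,K$, where epoch $K$ contains round $T$. Epoch $k$ is the run of $(\bh_t)$ from its first round $s$, and during it $\bw_t=-2^k\eta\,\bS_{t-1}$. Since $\eta\tau=6\epsilon/B^2$,
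\[
\sum_{t=s}^n\langle\bmu_t,\bw_t\rangle=-2^k\eta\tau\sum_{t=s}^n\langle\bmm_t,\bS_{t-1}\rangle\le2^k\epsilon\left(1-\frac{3\|\bS_n\|^2}{B^2}\right).
\]
Every epoch $k<K$ ends with $\|\bS_n\|>B$. Therefore
\[
\textsc{Loss}\le2^K\epsilon-2\sum_{k=0}^{K-1}2^k\epsilon=\epsilon-\sum_{k=0}^{K-1}2^k\epsilon .
\]

\textbf{Step 3: \textsc{Drift}.} The run of $(\bxi_t)$ from $1$ ends with squared norm at most $B^2/3$. It has thus not left the ball, so it ends at time $T$ and $\|\sum_{t=1}^T\bxi_t\|\le B$. The sum of the $\bh_t$ over any one epoch has norm at most $B+1\le28L$. Writing $\bmm_t=\bh_t-2\bxi_t+(\bmm_t-\E_t\bh_t)$, we obtain
\[
\textsc{Drift}\le\tau\bigl(28L(K+1)+2B+L\bigr)\le\rho\,(K+3).
\]

\textbf{Step 4: Combining the bounds.} Put $a=\rho\|\bu\|$. By \eqref{eq:split} and Steps 2 and 3,
\[
R_T(\bu)\le\epsilon+3a+\sum_{k=0}^{K-1}\bigl(a-2^k\epsilon\bigr).
\]
Each summand is at most $a$. It is positive only if $2^k<a/\epsilon$, which holds for at most $1+\log_2(1+a/\epsilon)$ values of $k$. The stated bound follows.
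\end{proof}

\section{Projection for Constrained Domains}\label{app:constrained}

\constrainedcor*
\begin{proof}
Let $\bu\in\cW$. Since $\bw_t$ is the projection of $\bx_t$, we have $\langle\bv_t,\bw_t-\bu\rangle\ge0$, and hence $\langle\bv_t,\bx_t-\bu\rangle\ge\|\bx_t-\bw_t\|$. It follows that
\[
\ell_t(\bw_t)-\ell_t(\bu)\le\langle\bmu_t,\bw_t-\bu\rangle\le\langle\bmu_t,\bx_t-\bu\rangle+G\|\bx_t-\bw_t\|\le\langle\bmu_t+G\bv_t,\bx_t-\bu\rangle .
\]
The vector $\bv_t$ is $\cF_{t-1}$-measurable. So the feedback $\bg_t+G\bv_t$ has conditional mean $\bmu_t+G\bv_t$, of norm at most $2G$, and the same noise as $\bg_t$. Now apply Theorem~\ref{thm:main} to the linear losses $\langle\bmu_t+G\bv_t,\cdot\rangle$. Replacing $G$ by $2G$ at most doubles $\rho$.
\end{proof}

If $\cW$ is not closed, define $\bv_t$ using the projection onto its closure, and play a point of $\cW$ within $\epsilon/(GT)$ of that projection. This adds at most $\epsilon/T$ to each $\langle\bmu_t,\bw_t-\bu\rangle$, and so at most $\epsilon$ to the bound.

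\end{document}
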